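# Link Building for a Prescribed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many new backlinks a page needs in order to reach a prescribed position in the PageRank ordering. For every fixed damping factor $\alpha$ and every fixed $\epsilon>0$ we give a randomized polynomial time algorithm that reaches the position whenever it can be reached. In expectation it uses at most $2+\ln(2+\frac{2}{1-\alpha})+\epsilon$ times the optimal number of links, which gives a factor 4.74 for $\alpha=0.85$. The same guarantee holds for reaching a prescribed PageRank value. Assuming the Unique Games Conjecture, we show that a factor $(1-o(1))\ln\frac1{1-\alpha}$ is NP-hard as $\alpha\to1$, even when the prescribed position is the first. Under this assumption our ratio for the rank problem is asymptotically optimal, including the leading constant.

## 1 Introduction

The owner of a web page acquires backlinks in order to appear above other pages. Algorithmic work on Link Building has mostly used the PageRank value of the page as a substitute for this goal. However, a guarantee on the value gives no guarantee on the position. A solution with 99% of the optimal PageRank may stay behind every page that the optimal solution overtakes. New backlinks also divert traffic from competitors, so two solutions with equal PageRank can have very different ranks.

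We therefore study the position itself. Given a graph, a target node $x$ and an integer $r$, we look for the fewest new links to $x$ that place $x$ among the top $r$ nodes. We approximate the number of links and allow no loss in the rank.

### 1.1 Related Work and Contribution

Maximizing the PageRank of $x$ with $k$ new backlinks is NP-hard and W[1]-hard [18]. Olsen, Viglas and Zvedeniouk [19], using a formula of Avrachenkov and Litvak [4], showed that a greedy algorithm obtains a fraction $(1-\alpha^2)(1-1/e)$ of the optimal value. Without a budget, the best subset of a given set of optional links can be found in polynomial time [8,12]. Adalı et al. [1] consider rank as well as PageRank, but for a given set of linking pages.

Several related problems with rank or score targets have no constant factor approximation unless P = NP. This is known for betweenness [6], for Katz centrality [23] and for matching a vector of PageRank values [13]. Greedy covering [25] applies to hitting time objectives, but its guarantee depends logarithmically on the accuracy required (see also [2]). We know of no earlier constant factor for reaching a prescribed rank or PageRank value.

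In Sect. 2 we describe PageRank through a killed walk. In Sect. 3.1 we present the algorithm. It rests on three facts:

- Only a constant number of competitors need individual attention.
- Fractional links can be found at a logarithmic loss in the budget.
- Fractional links can be rounded with no loss in expectation.

In Sect. 3.2 we prove the lower bound.

The proofs borrow several ideas. Weighting subsets by determinants to obtain an unbiased inverse comes from volume sampling [9,17]. Our distribution is a variant of the roots of random spanning forests [3], and its variance bound follows the coupling approach of [21]. Lemma 2 is inspired by Poisson rounding [11] and knapsack cover inequalities [7]. The cyclic counter in the reduction goes back to Svensson [24] and Lee [16], and the decoding of influences to [15].

The lower bound assumes Khot's Unique Games Conjecture [14]. A recent preprint [20] announces a proof of the conjecture. We keep it as an explicit hypothesis.

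## 2 Background: PageRank as a Killed Walk

Let $G=(V,E)$ be an unweighted directed graph with $n$ nodes. Let $\alpha\in(0,1)$ be rational and put $c=1-\alpha$. The random surfer follows a uniformly chosen outlink with probability $\alpha$, and otherwise zaps to a uniformly chosen node. At a sink the surfer always zaps. The PageRank vector $\pi$ is the stationary distribution of this walk.

Fix the target $x$. The *candidates* are $C=\{v\ne x:(v,x)\notin E\}$. For $S\subseteq C$, let $\pi(S)$ be the PageRank vector after adding the links $S\times\{x\}$, and put
$$\operatorname{rank}(S)=1+|\{w:\pi_w(S)>\pi_x(S)\}| .$$

For $s\in[0,\infty)^C$ we define a continuous time Markov chain. It has states $v$ and $v'$ for each node $v$, and a restart state $\rho$. The rates are as follows.

- If $v$ is not a sink, $v\to\rho$ has rate $c$, $v\to v'$ has rate $\alpha$, and $v'\to w$ has rate 1 for each $(v,w)\in E$.
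- If $v$ is a sink, $v\to v'$ has rate 1 and $v'\to\rho$ has rate $c/\alpha$.
- $\rho\to w$ has rate $1/n$ for each $w\in V$.
- For $v\in C$, the *link arc* $v'\to x$ has rate $s_v$.

Every jump into $x$ kills the chain. Write the negative generator as $M+\operatorname{diag}(s)$, with $s_v$ in position $v'$, and let $H(s)$ be its inverse. Then $H_{ij}(s)$ is the expected time spent at $j$ when starting from $i$.

We identify sets with their indicator vectors. For $s=S$, the chain started at $x$ follows the surfer until the first return to $x$, and a visit to a node lasts one time unit on average. Hence
$$H_{xw}(S)=\frac{\pi_w(S)}{\pi_x(S)},\qquad \sum_{w\in V}H_{xw}(S)=\frac1{\pi_x(S)} . \tag{1}$$

A *load* is a function $N(s)=(H(s)b)_x$, where $b\ge0$ is supported on $V\cup\{\rho\}$. Both quantities in (1) are loads. So is the expected number of restarts, $Z=H_{x\rho}$.

Let $\ell_v$ denote the time spent at $v'$. A trajectory of the chain with $s=0$ survives the link arcs with probability $\exp(-\sum_vs_v\ell_v)$. All entries of $H$, and all loads, are therefore nonincreasing in $s$ and supermodular as set functions.

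The entries into $\rho$ divide a trajectory into *excursions*. Define $M^0$ and $H^0$ like $M$ and $H$, except that jumps into $\rho$ also kill the chain. The entries of $H^0$ are nonincreasing too. We will use the following facts:
$$H(s)-H(t)=H(s)\operatorname{diag}(t-s)H(t),\ \text{ and likewise for }H^0, \tag{2}$$
$$H_{ij}=H^0_{ij}+H_{i\rho}H^0_{\rho j}\quad(i\neq\rho), \tag{3}$$
$$H^0_{v'v'}\le\frac1c,\qquad \sum_{w\in V}H^0_{iw}\le\frac1c,\qquad \sum_{v\in C}s_vH_{iv'}(s)\le1 . \tag{4}$$
Here (2) is the resolvent identity and (3) is the decomposition into excursions. The first two bounds in (4) hold because an excursion continues from one node to another with probability at most $\alpha$. For a sink $v$, an excursion visits $v'$ at most once, for an expected time of at most $\alpha/c$. The last sum is the probability of being killed by a link arc.

## 3 The Rank Building Problem

**Definition 1.** *The* RANK BUILDING *problem:*

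- *Instance: A directed graph $G$, a node $x$ and an integer $r\ge1$.*
- *Solution: A smallest set $S\subseteq C$ with $\operatorname{rank}(S)\le r$.*

*In the* SCORE BUILDING *problem a rational number $t$ is given instead of $r$, and the requirement is $\pi_x(S)\ge t$.*

By (1) and monotonicity, an instance is feasible exactly when $S=C$ meets the requirement. This is easy to check, so we consider feasible instances only.

### 3.1 A Constant Factor for Rank Building

Fix $\epsilon\in(0,1]$ and put
$$\beta=2+\ln(2+2/c).$$
The algorithm is shown in Fig. 1. The constant $k_0$ depends on $\alpha$ and $\epsilon$.

> **Rank-Round**$(G,x,r)$
>
> 1. If some solution has at most $k_0$ nodes, report a smallest one.
> 2. For each $k\le n$ and each $J\subseteq V\setminus\{x\}$ with $|J|\le9/(\epsilon c^2)$:
>    - Use binary search on $\tau$, and Lemma 3, to find fractional links with $Z\le\tau$ and $H_{xw}\le1$ for all $w\in J$. Skip this pair $(k,J)$ if none are found.
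>    - Round the fractional links to a set $S$ by Lemma 5.
>    - Repeat $\lceil\epsilon k\rceil$ times, or until $S=C$: add a node $v\in C\setminus S$ maximizing $H_{xv'}(S)$.
> 3. Report the smallest set found that has rank at most $r$.

**Fig. 1.** The algorithm for Rank Building.

**Theorem 1.** *For fixed $\alpha$ and $\epsilon$, Rank Building and Score Building have randomized polynomial time algorithms that always meet the requirement and use, in expectation, at most $\beta+\epsilon$ times the optimal number of links.*

*Proof.* Let $O$ be optimal for Rank Building and suppose that $k=|O|>k_0$. Consider the iteration with this $k$ and with the set $J$ that Lemma 1 below assigns to $O$.

The procedure of Lemma 3 succeeds for every $\tau\ge Z(O)$, and $0<Z(O)\le n$. Binary search therefore finds a successful $\tau$ that exceeds $Z(O)$ by at most an exponentially small amount. The values of $Z$ on sets are rationals of polynomial length. With enough precision, $Z(S)\le\tau$ thus implies $Z(S)\le Z(O)$.

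Lemma 5 now gives a set with $Z\le Z(O)$ and $H_{xw}\le1$ on $J$. By Lemma 1, the last $\lceil\epsilon k\rceil$ links bring its rank to at most $\operatorname{rank}(O)$. With $m=(\beta+\epsilon)k+1$, the expected size is at most
$$m+4\beta(|J|+1)\bigl(1+(m+1)^{3/4}\bigr)+\lceil\epsilon k\rceil .$$
This is at most $(\beta+3\epsilon)k$ if $k_0$ is large enough.

For Score Building we apply Lemmas 3 and 5, for each $k$, to the single constraint $\sum_wH_{xw}\le1/t$. Small optima are again found by enumeration. Finally we replace $\epsilon$ by $\epsilon/3$. □

For $\alpha=0.85$ we have $\beta<4.731$. By Markov's inequality, repetition turns the bound in expectation into a bound with high probability. A search over $r$ or $t$ then shows that $4.74k$ links suffice to match the best rank, or the best PageRank, that any $k$ links can achieve.

**Reduction to Few Competitors.** Fewer restarts help $x$ against all other nodes at once. A small surplus of this kind compensates for the effect of $O$ on all but a few nodes.

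**Lemma 1.** *Let $|O|\le k$ and $I=\{w\ne x:H_{xw}(O)\le1\}$. There is a set $J\subseteq I$ with $|J|\le9/(\epsilon c^2)$ and the following property. Suppose that $Z(S_0)\le Z(O)$ and $H_{xw}(S_0)\le1$ for all $w\in J$. Let $S$ arise from $S_0$ by the $\lceil\epsilon k\rceil$ additions in Fig. 1. Then $H_{xw}(S)\le1$ for all $w\in I$.*

*Proof.* Put $\kappa=\epsilon c/6$ and
$$J=\Bigl\{w\in I: H^0_{xw}(\emptyset)>\tfrac13\ \text{ or }\ \sum_{v\in O}H^0_{v'w}(\emptyset)>\kappa k\Bigr\}.$$
By (4), $|J|\le3/c+1/(\kappa c)\le9/(\epsilon c^2)$. We may assume $S\ne C$. Let $\lambda$ and $\lambda_0$ be the maxima of $H_{xv'}(S)$ and $H^0_{\rho v'}(S)$ over $v\in C\setminus S$.

Consider an addition $S_{j+1}=S_j\cup\{v\}$. Even with its new link, $v'$ leads to $\rho$ with probability at least $c/2$. Since $H_{\rho\rho}\ge Z$, (2) gives
$$Z(S_j)-Z(S_{j+1})\ge\tfrac c2\,H_{xv'}(S_j)\,Z(S_{j+1}).$$
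The choice of $v$, monotonicity and (3) show that $H_{xv'}(S_j)\ge\max\{\lambda,Z(S_j)\lambda_0\}$. Summing over $j$, we obtain
$$Z(O)-Z(S)\ge3\kappa k\lambda Z(S),\qquad \frac1{Z(S)}\ge3\kappa k\lambda_0 . \tag{5}$$

Nodes in $J$ are covered by monotonicity. Let $w\in I\setminus J$, $T=S\cup O$ and $u=H^0_{\rho w}(T)$. There are two cases.

1. $uZ(S)\le\frac13$. By (2), $H^0_{\rho w}(S)\le u+\lambda_0\kappa k$. Then (3) and (5) give $H_{xw}(S)\le\frac13+\frac13+\frac13$.
2. $uZ(S)>\frac13$. For $U\in\{S,O\}$, (2) and (3) give
$$H_{xw}(U)-H_{xw}(T)=u\,(Z(U)-Z(T))+\sum_{v\in T\setminus U}H_{xv'}(U)H^0_{v'w}(T).$$
Subtracting and using (5), we get $H_{xw}(S)-H_{xw}(O)\le\lambda\kappa k-u(Z(O)-Z(S))\le0$. □

**Fractional Links.** Put $g_v(s)=H^0_{v'v'}(s)$. We charge $y_v(s)=s_v(1+g_v(s))$ for a fractional link. A weak link is thus expensive if the walk returns to it often.

**Lemma 2.** *Let $s\in(0,1]^C$ and $A=\{v:s_v=1\}$. Let $N=(Hb)_x$ be a load, and put $L_v=H_{xv'}(s)\,(H(s)b)_{v'}$. Every $O\subseteq C$ with $N(O)<N(s)$ satisfies*
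$$\sum_{v\in C\setminus A}s_vL_v<\beta\sum_{v\in O\setminus A}\frac{L_v}{1+g_v(s)} .$$

*Proof.* Let $\eta=1/(2+2/c)$. We define a modified chain. Links in $A$ have rate 1 and links outside $A\cup O$ have rate 0. At the start of every excursion, each $v\in O\setminus A$ independently receives rate 0 with probability $\eta$ and rate 2 otherwise. Let $\tilde N$ be the load of this chain.

We claim that $\tilde N\le N(A\cup O)$. Fix all rates except one rate $\sigma$. By the Sherman–Morrison formula and (4), each entry of $H^0$ has the form $K_0-K_1\sigma/(1+\sigma g)$ with $K_1\ge0$ and $g\le1/c$. For such $g$,
$$(1-\eta)\frac2{1+2g}\ge\frac1{1+g}.$$
So replacing the rates 1 by the random rates, one at a time, does not increase the expectation of any entry of $H^0$. The load equals $h+pu/(1-p')$, where $h$ and $u$ are the expected loads of an excursion from $x$ and from $\rho$, and $p$ and $p'$ are the probabilities that these excursions end in $\rho$. All four are nonnegative combinations of entries of $H^0$. The claim follows, and hence $\tilde N<N(s)$.

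Now take the chain with rates $s$. Weight its surviving trajectories on $[0,t]$ by $b(X_t)\,dt/N(s)$, where $X_t$ is the state at time $t$. This defines a probability measure, with expectation $\mathbb E$. If $\ell_{v,e}$ is the time at $v'$ in excursion $e$, then
$$\frac{\tilde N}{N(s)}=\mathbb E\Bigl[\exp\Bigl(\sum_{v\notin A}s_v\ell_v\Bigr)\prod_{v\in O\setminus A}\prod_e\bigl(\eta+(1-\eta)\exp(-2\ell_{v,e})\bigr)\Bigr].$$
The product over $e$ is at least $\exp(-2\ell_v)$. It is also at least $\eta^{n_v}$, where $n_v$ counts the excursions that visit $v'$.

The Markov property gives $\mathbb E\ell_v=L_v/N(s)$. In the unweighted chain, the expected number of excursions that visit $v'$ is $H_{xv'}/g_v$. Applying the Markov property at the first visit in each of them gives $\mathbb En_v=L_v/(g_vN(s))$. Jensen's inequality now yields
$$0>N(s)\ln\frac{\tilde N}{N(s)}\ge\sum_{v\notin A}s_vL_v-\sum_{v\in O\setminus A}L_v\min\Bigl\{2,\frac{\ln(1/\eta)}{g_v}\Bigr\}.$$
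The minimum is at most $\beta/(1+g_v)$. □

**Lemma 3.** *Given loads $N_1,\dots,N_q$, bounds $\tau_1,\dots,\tau_q$ and $k\ge1$, a polynomial time procedure either fails or returns $s\in(0,1]^C$ with $N_i(s)\le\tau_i$ for all $i$ and $\sum_vy_v(s)\le(\beta+\epsilon)k$. It succeeds whenever some set $O$ with $|O|\le k$ satisfies all the constraints.*

*Proof.* We use multiplicative updates with step $\zeta=\epsilon/(100n\beta)$. Start from $\theta=0\in\mathbb R^C$, and always put $s_v=\min\{1,e^{\theta_v}\}$. Repeat the following.

1. If $\sum_vy_v(s)>(\beta+\epsilon)k$, decrease every $\theta_v$ by $\zeta/k$.
2. Otherwise, if $N_i(s)>\tau_i$ for some $i$, take $A$ and $L_v$ from Lemma 2 for this load. Let $B=\sum_{v\notin A}s_vL_v$, and fail if $B=0$. Add $\zeta d$ to $\theta$, where $d_v=0$ on $A$ and $d_v=\min\{1,\beta L_v/((1+g_v)B)\}$ elsewhere.
3. Otherwise return $s$.

Suppose that $O$ exists. In step 2, Lemma 2 gives $B>0$ and $\sum_{v\in O}d_v\ge1$. By definition, $\sum_vd_vy_v(s)\le\beta$. Consider
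$$\Psi(\theta)=\sum_ve^{\theta_v}+\ln\det(M^0+\operatorname{diag}(e^\theta)),\qquad \Phi(\theta)=\bigl(\beta+\tfrac\epsilon2\bigr)\sum_{v\in O}\theta_v-\Psi(\theta).$$
We have $\partial_v\Psi=y_v(e^\theta)$. The determinant is multilinear in the variables $e^{\theta_v}$. Its coefficients are principal minors of $M^0$, which are nonnegative.

Throughout the procedure $\theta_v\le\zeta$. During a step, $\theta$ therefore stays within $2\zeta$ of $\ln s$ in every coordinate. It follows that $\partial_v\Psi$ stays within a factor $e^{\pm4n\zeta}$, and so within a factor $1\pm\epsilon/(20\beta)$, of $y_v(s)$. Each step of either kind thus increases $\Phi$ by at least $\epsilon\zeta/3$.

By (4), $\det(M^0+\operatorname{diag}(C))\le(1+1/c)^n\det M^0$. Hence $\Phi$ never exceeds its initial value by more than $2n\beta$, and we may declare failure after $8n\beta/(\epsilon\zeta)$ steps. This bound needs an increase of only $\epsilon\zeta/4$ per step. The slack lets us store $\beta$ and the $e^{\theta_v}$ as rationals of polynomial length, and the constraints are then tested exactly. □

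**Rounding by Determinants.** For $s\in[0,1]^C$ define
$$\mu_s(S)=\frac{\det(M+\operatorname{diag}(S))}{\det(M+\operatorname{diag}(s))}\prod_{v\in S}s_v\prod_{v\in C\setminus S}(1-s_v).$$

**Lemma 4.** *$\mu_s$ is a probability distribution that can be sampled in polynomial time. For $S\sim\mu_s$:*

*(a) $\mathbb EH(S)=H(s)$.*

*(b) $\mathbb E|S|\le1+\sum_vy_v(s)$.*

*(c) $\operatorname{Var}\varphi(S)\le\mathbb E|S|$ for every monotone $\varphi$ that changes by at most 1 when one element is added.*

*Proof.* The determinant and the adjugate of $M+\operatorname{diag}(s)$ are multilinear in $s$. This shows that $\mu_s$ sums to 1, and it proves (a). It also gives
$$\Pr[v\in S]=s_v\bigl(1+(1-s_v)H_{v'v'}(s)\bigr). \tag{6}$$
Conditioning on $v\in S$ or $v\notin S$ replaces $s_v$ by 1 or 0, so we can sample one element at a time. Since $H_{v'v'}\le g_v+H_{\rho v'}$, (4) and (6) give (b).

For (c), fix $v$. Let $S^0$ and $S^1$ be samples with $s_v$ replaced by 0 and 1. We first couple them so that $S^1\setminus\{v\}\subseteq S^0$.

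Regard killing as a jump to a root. Choose one outgoing arc at every state so that no cycle forms, with probability proportional to the product of the rates. Let $R$ be the set of candidates whose link arc is chosen. By the matrix-tree theorem, $\Pr[R]$ is proportional to $\det M^{(R)}\prod_{w\in R}s_w$, where $M^{(R)}$ is $M$ without the rows and columns $w'$, $w\in R$. Also $\det(M+\operatorname{diag}(S))=\sum_{R\subseteq S}\det M^{(R)}$. Hence we obtain $\mu_s$ by adding each $w$ to $R$ independently with probability $s_w$.

For $s_v=1$, the law of $R\setminus\{v\}$ is a mixture of its law for $s_v=0$ and its law when $v'$ is made a root. To compare these two laws we use cycle popping [22]. Every state has a stack of independent arcs, drawn in proportion to their rates. Popping cycles of top arcs, in any order, terminates almost surely in a tree with the distribution above. Take $s_v=0$ and first pop only cycles that avoid $v'$. This produces the forest in which $v'$ is a root. Then continue popping. A link arc lies on no cycle and is never popped, so $R$ can only grow. This gives the coupling.

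By (6) and the Sherman–Morrison formula, with $H$ evaluated at $s_v=0$,
$$\mathbb E|S^0|-\mathbb E|S^1\setminus\{v\}|=\sum_{w\ne v}s_w(1-s_w)\frac{H_{w'v'}H_{v'w'}}{1+H_{v'v'}}\le\sum_{w\ne v}s_wH_{v'w'}\le1 .$$
Here we used $H_{w'v'}\le H_{v'v'}$ and (4). Passing from $S^0$ to $S^1$ thus removes at most one element in expectation and adds $v$. The two changes move $\varphi$ in opposite directions, so $|\mathbb E\varphi(S^1)-\mathbb E\varphi(S^0)|\le1$.

Now reveal $S$ one element at a time. The step for $v$ in the Doob martingale of $\varphi$ has conditional variance at most the conditional probability that $v\in S$. Summing over $v$ proves (c). □

**Lemma 5.** *Let $s$ be returned by Lemma 3, and put $m=(\beta+\epsilon)k+1$. In randomized polynomial time we can find a set that satisfies all $q$ constraints and has expected size at most $m+4\beta q(1+(m+1)^{3/4})$.*

*Proof.* Sample $S\sim\mu_s$. By Lemma 4(b), $\mathbb E|S|\le m$. Consider one constraint $N\le\tau$, and put
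$$m^*=\mathbb E\bigl[|S|\cdot\mathbf 1\{N(S)\le\tau\}\bigr],\qquad D=\mathbb E(\tau-N(S))_+ .$$
By Lemma 4(a), $\mathbb E(N(S)-\tau)_+\le D$.

Let $U$ be any set with $N(U)>\tau$, and let $\Delta$ be the largest decrease of $N$ obtained by adding one element to $U$. For every set $S'$ with $N(S')\le\tau$, supermodularity gives
$$\tau-N(S')\le N(U)-N(U\cup S')\le|S'|\Delta .$$
Averaging over $S'\sim\mu_s$ shows that $D\le m^*\Delta$. If $D=0$, then $S$ always satisfies the constraint. Otherwise, completing $S$ greedily takes at most $1+m^*(N(S)-\tau)_+/D$ steps. In both cases
$$\text{greedy completion adds at most }1+m^*\text{ elements in expectation.} \tag{7}$$

Let $\varphi(U)$ be the least number of elements that must be added to $U$ to satisfy the constraint. We can complete any $U$ with at most $4\beta\varphi(U)$ elements in expectation. If $\varphi(U)>0$, add the links $U$ to the graph. Run Lemma 3 on this single constraint, with $\epsilon=1$ and budgets $j=1,2,\dots$, until it succeeds. This happens for some $j\le\varphi(U)$. Then sample and complete greedily. By (7) the expected cost is at most $2((\beta+1)j+1)+1\le4\beta j$.

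We complete $S$ in this way for each constraint and take the union. It remains to bound $\bar\varphi=\mathbb E\varphi(S)$. Let $p=\Pr[\varphi(S)=0]$. Lemma 4(c), applied to $\varphi$ and to $|S|$, gives $p\bar\varphi^2\le m$ and $\mathbb E|S|^2\le(m+1)^2$. By (7) and Cauchy–Schwarz, $\bar\varphi-1\le m^*\le\sqrt p\,(m+1)$. Therefore $\bar\varphi(\bar\varphi-1)\le(m+1)^{3/2}$, and so $\bar\varphi\le1+(m+1)^{3/4}$. □

### 3.2 Lower Bound for the Approximation Ratio

A *unique game* is a biregular bipartite graph with a permutation of the label set $[R]$ on each edge. Its value is the largest fraction of edges whose permutations are respected by one labeling of the vertices. We use the Unique Games Conjecture in the following standard form. For every $\kappa>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\kappa$ (YES) from value at most $\kappa$ (NO).

**Theorem 2.** *Assume the Unique Games Conjecture. For every $\delta\in(0,\frac12)$ there is an $\alpha_0<1$ such that the following problems are NP-hard for every fixed rational $\alpha\in(\alpha_0,1)$:*

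*(a) approximating Rank Building within a factor $(1-\delta)\ln\frac1{1-\alpha}$, even for $r=1$;*

*(b) approximating Score Building within a factor $(\frac12-\delta)\ln\frac1{1-\alpha}$.*

In this section $L=\ln(1/c)$, asymptotic notation refers to $c\to0$, and $\kappa$ is chosen sufficiently small in terms of $c$. Symbols that were local to Sect. 3.1 are reused.

A *network* is a finite discrete time Markov chain that runs from an entry to an exit. Some states, each with a unique successor, are called *valves*. All valves have the same expected number of visits. The *weight* of a set of valves is the expected number of visits to the set.

*Proof.* Lemma 6 below turns a unique game into a network. Take $\lceil4/c\rceil$ copies of it with a common exit $w$, and an entry $x$ that chooses a copy uniformly. The guarantees of Lemma 6 carry over to this network, where for (8) we use the concavity of $P\mapsto P^\theta$. We obtain integers $k$ and $T_0=c^{-o(1)}$ with these properties:

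- From any state, the expected number of transitions before the exit is at most $T_0$.
- In the YES case, some set of at most $k$ valves is avoided with probability at most $c$.
- In the NO case, for $\lambda\le L$, every set of at most $\lambda k$ valves is avoided with probability at least $e^{-(1+o(1))\lambda}$.

Put $g=\lfloor1/(40cT_0L)\rfloor=c^{-1+o(1)}$ and $A=\lfloor g/4\rfloor$. Let $w$ move to $x$ with probability $1/A$ and otherwise back to itself. We build a graph with a node for each state, as follows.

- A state $i$ that is not a valve links to $W$ private relay nodes. For each transition probability $p_{ij}>0$, exactly $p_{ij}W$ of the relays link to $j$. We choose $W$ so that all these numbers are integers and at least $(Lk+1)/c$.
- A valve links only to a private hub. The hub links to the successor of the valve and to $g-1$ private nodes, each of which links back to the valve.
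- If there are $n_0$ nodes so far, we add $\lceil100n_0/c\rceil$ tail nodes that link only to $x$.

For fixed $\alpha$ the graph has polynomial size.

*YES case.* Add links from the chosen valves. A surfer who enters such a valve reaches its successor with probability at most $\sum_{j\ge1}2^{-j}/g=1/g$. Consider the expected numbers of visits, starting at $x$, before the first zap or return. This number is at most $A(c+1/g)\le\frac12$ for $w$, and at most $1/W$ for a relay of $x$ or $w$. It is at most $\frac14$ for a node inside one of the copies.

After a zap the surfer returns to $x$ through a tail node with probability at least $\frac14$. Hence $Z\le4$. Each later excursion visits any given node at most $\frac1{100}$ times in expectation. By (1), $x$ has rank 1.

*NO case.* Let $S$ have at most $(1-\delta)Lk$ nodes. Call a valve closed if $S$ contains the valve, its hub or one of the hub's private nodes. The network walk avoids the closed valves with probability at least $c^{1-\delta+o(1)}$. By Markov's inequality, applied repeatedly, it makes more than $4T_0L$ transitions with probability at most $2^{-\lfloor2L\rfloor}\le c$.

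Condition on a path of at most that length which avoids the closed valves. The surfer zaps during a passage through a valve with probability at most $3gc$. During any other transition, the surfer zaps or follows a new link with probability at most $3c$. So the surfer completes the path with probability at least $0.7$. The expected number of visits to $w$ is then at least $1/(1/A+3c)$. Hence
$$\pi_w/\pi_x\ge c^{1-\delta+o(1)}\,c^{-1+o(1)}>1 .$$
This proves (a).

For (b), take $g=\lfloor c^{-1/2}\rfloor$ and let $w$ always move back to itself. In the YES case,
$$1/\pi_x\le3gT_0+(c+1/g)/c+O(1)=c^{-1/2-o(1)} .$$
In the NO case with at most $(\frac12-\delta)Lk$ links, the surfer reaches $w$ with probability at least $c^{1/2-\delta+o(1)}$. It then visits $w$ at least $1/(3c)$ times in expectation, so $1/\pi_x\ge c^{-1/2-\delta+o(1)}$. □

**Construction of the Networks.** Closing valves of weight about 1 should stop almost every walk in the YES case. In the NO case no choice should do much better than closing valves at random. The walks must also be short, since otherwise the surfer zaps.

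**Lemma 6.** *For every sufficiently small fixed $c$, a unique game can be turned into a network in polynomial time. From any state of the network, the expected number of transitions before the exit is at most $c^{-o(1)}$. In the YES case, some set of valves of weight at most $1+o(1)$ is avoided with probability at most $c$. In the NO case, a set of weight $t$ is avoided with a probability $P$ that satisfies*
$$1-P^\theta\le(1+o(1))\,\theta t, \tag{8}$$
*where $\theta\in(0,L^{-2}]$ depends only on $c$.*

We first build a *basic network*, using the parameters
$$\eta=(\ln L)^{-2},\qquad\gamma=\eta^5,\qquad\omega=\eta^7,\qquad q=\lceil L\eta^{-15}\rceil,$$
$$Q=1+\sqrt{q/\omega},\qquad h=\lceil Q\eta^{-22}\rceil,\qquad \ell=\lceil2^h\eta^{-2}\rceil .$$

Let $\xi_t$ be the following continuous time walk on $\mathbb Z_q^R$, started at 0. Independently, each coordinate increases by 1 at rate $(1+\omega)/\ell$ and is resampled uniformly at rate $\omega/(q\ell)$.

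Let $U$ be the left side of the game. A *position* is a pair $X=(u,z)\in U\times\mathbb Z_q^R$, and $X+\xi$ means $(u,z+\xi)$. A *move* takes two random steps in the game graph and permutes the coordinates of $z$ accordingly. Moves form a symmetric Markov chain on positions.

The basic network has $q$ layers. The walk starts in layer 1 at a uniform position. A *step* in layer $j$ has three parts.

1. Make a move, arriving at some position $X$.
2. Draw $\xi$ with the law of $\xi_1$. Pass through the valve $(j,X,\xi)$ to the position $X+\xi$.
3. With probability $1/\ell$, advance to the next layer, or to the exit if $j=q$.

The positions are uniformly distributed and independent of the layer changes. In the actual network we draw $\xi$ uniformly from a finite multiset whose law is within total variation distance $\kappa$ of that of $\xi_1$, with one valve for each member. All valves then have the same weight. This rounding changes probabilities and expected numbers of valve visits by at most $q\ell\kappa$, which is negligible.

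**Lemma 7.** *The basic network has the following properties.*

*(a) In the YES case, some set of valves of weight at most $1+3\omega$ is avoided with probability at most $c^2$.*

*(b) In the NO case, let each visit to a valve $e$ independently raise an alarm with some probability $b_e$. If the number $K$ of alarms satisfies $\eta\le\mathbb EK\le2$, then $\Pr[K=0]\ge1-\mathbb EK+\gamma$.*

Before proving Lemma 7 we show how nesting amplifies the small gain $\gamma$.

*Proof of Lemma 6.* Let $\mathcal N_0$ be a single valve. Obtain $\mathcal N_{i+1}$ from the basic network by replacing each valve with its own copy of $\mathcal N_i$. We use $\mathcal N_d$ with $d=\lceil4\ln L/\gamma\rceil$. The expected number of remaining transitions is at most $(O(q\ell))^d$. The logarithm of this bound is $\sqrt L\,(\ln L)^{O(1)}=o(L)$.

In the YES case, apply Lemma 7(a) recursively. The weight is at most $(1+3\omega)^d=1+o(1)$, and the avoidance probability is at most $dc^2\le c$.

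In the NO case, put $\lambda=1-\gamma/2$ and $\theta_i=\lambda^i$. We show by induction that every set of weight $t$ in $\mathcal N_i$ satisfies
$$1-P^{\theta_i}\le\theta_i(1+\gamma\eta)^i\,t .$$
This is clear for $i=0$. In $\mathcal N_{i+1}$, let $P_e$ be the avoidance probability of the copy that replaces $e$, and put $b_e=1-P_e^{\theta_i}$. By induction, $a=\mathbb EK$ is at most $\theta_i(1+\gamma\eta)^it$. Jensen's inequality gives $P^{\theta_i}\ge\psi$, where $\psi=\Pr[K=0]$. It suffices to show that
$$1-\psi^\lambda\le\lambda(1+\gamma\eta)a .$$

- If $a>2$, the right side exceeds 1.
- If $\eta\le a\le2$, Lemma 7(b) gives $1-\psi^\lambda\le1-\psi\le a-\gamma\le\lambda a$.
- If $a<\eta$, then $\psi\ge1-a$. So $1-\psi^\lambda\le\lambda a(1-\eta)^{-\gamma/2}\le\lambda(1+\gamma\eta)a$.

Finally, $\theta_d\le L^{-2}$ and $(1+\gamma\eta)^d=1+o(1)$. □

**Analysis of the Basic Network.** For a function $f$ of positions, put $P_tf(X)=\mathbb Ef(X+\xi_t)$. Norms refer to a uniform position $X$. Define
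$$\mathcal E(f)=\|f\|_2^2-\|P_1f\|_2^2,\qquad J_m(f)=\Pr\bigl[\,|f(X+\xi_m)-f(X)|>\eta^3\,\bigr],$$
and let $\mathcal M=\{1,2,4,\dots,2^{h-1}\}$.

If two alarms almost never occur together, the probability of a future alarm must drop sharply at each alarm and rarely rise again. Moves cannot produce such one-way jumps, because they are symmetric. In the NO case the noise cannot produce them either, by Lemma 8 below.

*Proof of Lemma 7.* We work with the exact law of $\xi_1$ and leave room for the rounding error.

(a) Take a labeling of value at least $1-\kappa$. At $(u,z)$, track the coordinate of $z$ given by the label of $u$, as an integer in $\{0,\dots,q-1\}$. Choose the valves at which this integer decreases. An increment $y\in\{0,\dots,q-1\}$ causes a decrease with probability $y/q$. The expected increment is at most $(1+2\omega)/\ell$, and the expected number of steps is $q\ell$. So the weight is at most $1+2\omega$.

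Except with probability $2q\ell\kappa$, all moves preserve the tracked integer. A walk that then avoids the chosen valves has fewer than $q$ nonzero increments. Each increment is nonzero with probability at least $(1+\omega/2)/\ell$. By Chernoff bounds, the first $\lfloor(1-\omega/8)q\ell\rfloor$ steps contain fewer than $q$ layer changes and at least $q$ nonzero increments, except with probability $e^{-\Omega(\omega^2q)}=o(c^2)$.

(b) We have $\Pr[K=0]=1-\mathbb EK+\mathbb E(K-1)_+$. If the claim fails, then under the exact law
$$\Pr[K\ge1]\ge\eta/2,\qquad\Pr[K\ge2]\le2\gamma,\qquad\mathbb EK\le3 .$$

Let $f_j(X)$ be the probability of a future alarm when a step starts at $X$ in layer $j$. Let $F_i$ be this probability after $i$ steps, with $F_i=0$ after the exit. Then $F_i$ is a supermartingale with values in $[0,1]$, and
$$\sum_i\mathbb E(F_{i+1}-F_i)^2=-\mathbb EF_0^2+2\sum_i\mathbb E[F_i(F_i-F_{i+1})]\le\mathbb E(2F_0-F_0^2)\le1 .$$
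On average, $\ell-1$ steps start and end in layer $j$. Each contributes at least $\mathbb E_X\operatorname{Var}_\xi f_j(X+\xi_1)=\mathcal E(f_j)$ to this sum. Hence
$$\ell\sum_j\mathcal E(f_j)\le2 . \tag{9}$$

Fix $m\in\mathcal M$ and divide the steps into consecutive blocks of length $m$. A block is *inner* if it lies before the exit and none of its steps changes the layer. An inner block *falls* if $F\ge\eta/8$ at its start and $F\le\eta^3$ at its end. It *rises* if $F\le2\eta^3$ at its start and $F\ge\eta/16$ at its end.

The block containing the first alarm falls unless one of the following happens.

- It starts with $F<\eta/8$. Stopping at the first block boundary with $F<\eta/8$ shows that this has probability at most $\eta/8$.
- It ends with $F>\eta^3$. This has probability at most $\Pr[K\ge2]/\eta^3\le2\eta^2$.
- It is not inner. At most $2m$ steps of each layer lie in such blocks. Given the layer changes, all steps of a layer have the same alarm probability. So this has probability at most $(2m/\ell)\mathbb EK\le3\eta^2$.

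The expected number of falling blocks is therefore at least $\eta/4$. By Doob's upcrossing inequality, the expected number of rising blocks is at most $2\eta^3/(\eta/16-2\eta^3)=O(\eta^2)$.

The law of the noise is invariant under permutations of the coordinates. The endpoints of an inner block are thus distributed as $(X,X'+\xi_m)$, where $X'$ results from $X$ by $m$ moves. The pair $(X,X')$ is exchangeable. For an inner block in layer $j$, this gives
$$\begin{aligned}\Pr[\text{fall}]&\le\Pr[f_j(X)\ge\eta/8,\ f_j(X')\le2\eta^3]+J_m(f_j)\\&=\Pr[f_j(X)\le2\eta^3,\ f_j(X')\ge\eta/8]+J_m(f_j)\\&\le\Pr[\text{rise}]+2J_m(f_j).\end{aligned}$$
A layer has at most $\ell/m$ inner blocks in expectation. It follows that $\frac\ell m\sum_jJ_m(f_j)\ge\eta/10$ for every $m\in\mathcal M$. By Lemma 8 and (9), the average of this expression over $\mathcal M$ is $O(\eta^2)$. This is a contradiction. □

**Lemma 8.** *In the NO case, let $f(X)$ be the expected value of some $[0,1]$-valued function after one move from $X$. Then*
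$$\frac1h\sum_{m\in\mathcal M}\frac{J_m(f)}m\le O(\eta^2)\Bigl(\mathcal E(f)+\frac1{q\ell}\Bigr).$$

*Proof.* Let $\nu_y$ be the rate at which a coordinate of $\xi_t$ jumps by $y\ne0$. Put
$$D_{iy}g(X)=g(X+ye_i)-g(X),\qquad\Gamma(g)=\sum_{i,y}\nu_y(D_{iy}g)^2 .$$
The operators $D_{iy}$ commute with $P_t$. We need three estimates.

*Gradients.* By the usual semigroup argument [5] and Jensen's inequality,
$$P_\tau g^2-(P_\tau g)^2=\int_0^\tau P_t\Gamma(P_{\tau-t}g)\,dt\ge\tau\,\Gamma(P_\tau g).$$
So for $0\le g\le1$ we have, pointwise,
$$\Gamma(P_\tau g)\le1/\tau . \tag{10}$$

*Influences.* Write $f_u=f(u,\cdot)$. This function is an average, over the neighbors $v$ of $u$, of permuted copies of $[0,1]$-valued functions $f_v$. For a vertex $a$ on either side of the game, put $I_i(a)=\sum_y\nu_y\|D_{iy}P_1f_a\|_2^2$. By (10), $\sum_iI_i(a)\le1$. By convexity, $I_i(u)$ is at most the average of the corresponding influences of the neighbors of $u$. Independently give each vertex $a$ the label $i$ with probability at least $I_i(a)$. This labeling has expected value at least $\mathbb E_u\sum_iI_i(u)^2$, which is therefore at most $\kappa$.

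The operator $P_1$ resamples each coordinate with a positive probability that depends only on $c$. By hypercontractivity of product chains [10], there is a $p\in(2,4]$, depending only on $c$, such that $\|P_1g\|_p\le\|g\|_2$ for all $R$ and all $g:\mathbb Z_q^R\to\mathbb R$. For $\tau\ge2$ this gives
$$\|D_{iy}P_\tau f_u\|_4^4\le\|D_{iy}P_\tau f_u\|_p^p\le\|D_{iy}P_1f_u\|_2^p .$$
By Hölder's inequality, $\mathbb E_u\sum_iI_i(u)^{p/2}\le\kappa^{p/2-1}$. For small enough $\kappa$ we conclude that
$$\sum_{i,y}\nu_y\|D_{iy}P_\tau f\|_4^4\le\frac{\eta^{14}}{q\ell}\qquad(\tau\ge2). \tag{11}$$

*Scales.* On a character of $\mathbb Z_q^R$, $P_t$ acts as multiplication by $e^{-t\lambda}$. Here $\lambda$ is a sum of terms of the form $\frac{1+\omega}\ell(1-e^{\mathrm i\phi})+\frac\omega{q\ell}$. Using $|\sin\phi|\le\sqrt{2(1-\cos\phi)}$ and the AM–GM inequality on each term, we get $|\lambda|\le Q\operatorname{Re}\lambda$. If $\tau$ runs over $\tau_0,2\tau_0,4\tau_0,\dots$ with $\tau_0\ge1$, then
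$$\sum_\tau\frac{|1-e^{-\tau\lambda}|^2}\tau\le\sum_\tau\min\Bigl\{\frac4\tau,\tau|\lambda|^2\Bigr\}\le8\min\{1,|\lambda|\}\le16Q\,(1-e^{-2\operatorname{Re}\lambda}).$$
Parseval's identity gives
$$\sum_\tau\frac{\|f-P_\tau f\|_2^2}\tau\le16Q\,\mathcal E(f). \tag{12}$$

Now fix $m\in\mathcal M$ and put $T=\eta^{-14}m$. For $0\le t\le m$, consider the martingale
$$Y_t=P_{T+m-t}f(X+\xi_t)-P_{T+m}f(X).$$
By Parseval's identity, $\mathbb EY_t^2\le\mathbb EY_m^2=\|P_Tf\|_2^2-\|P_{T+m}f\|_2^2\le m\,\mathcal E(f)$. The martingale jumps by $D=D_{iy}P_{T+m-t}f$ at rate $\nu_y$. Hence, by (10) and (11),
$$\begin{aligned}\frac d{dt}\mathbb EY_t^4&=\mathbb E\sum_{i,y}\nu_y(6Y_t^2D^2+4Y_tD^3+D^4)\\&\le\mathbb E\sum_{i,y}\nu_y(8Y_t^2D^2+3D^4)\le8\eta^{14}\Bigl(\mathcal E(f)+\frac1{q\ell}\Bigr).\end{aligned}$$

We have
$$f(X+\xi_m)-f(X)=(f-P_Tf)(X+\xi_m)+Y_m-(f-P_{T+m}f)(X).$$
Markov's inequality, applied to the three terms, gives
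$$J_m(f)\le9\eta^{-6}\bigl(\|f-P_Tf\|_2^2+\|f-P_{T+m}f\|_2^2\bigr)+81\eta^{-12}\,\mathbb EY_m^4 .$$
Divide by $m$ and average over $\mathcal M$. By (12), the first part contributes $O(\eta^{-20}Q/h)\,\mathcal E(f)=O(\eta^2)\,\mathcal E(f)$. The second part contributes $O(\eta^2)(\mathcal E(f)+1/(q\ell))$. □

## 4 Discussion and Open Problems

For fixed $\alpha$, the number of backlinks needed for any attainable rank can be approximated within a constant factor. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then Theorems 1 and 2 show that the best factor achievable in randomized polynomial time is $(1+o(1))\ln\frac1{1-\alpha}$ as $\alpha\to1$.

Several questions remain. For Score Building, our bounds leave the leading constant between $\frac12$ and 1. The lower bound is asymptotic and says nothing about $\alpha=0.85$. The exponent in the running time of Rank-Round is large and depends on $\alpha$ and $\epsilon$, so a practical or deterministic version would be of interest. Finally, our algorithm relaxes the budget and keeps the objective exact. It does not settle the question in [19] of a PTAS for the PageRank value with exactly $k$ links.
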